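# Learning Formulas of Near-Cubic Size with Retrieval-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Morgan formulas with $S$ leaves on $n$ variables can be learned in time $2^{\tilde O(\sqrt S)}$. Once $S$ reaches $n^2$, this is no better than memorizing the truth table. Kabanets, Koroth, Lu, Myrisiotis and Oliveira (2020) noted that no non-trivial learner was known beyond that size, and suggested that one should exist up to nearly cubic size. We prove that it does. For $n^2\le S\le n^3$ and inverse-polynomial error, such formulas are learnable in time $2^{n-s}\,\mathrm{poly}(n)$ with $s=n^3/(S\,\mathrm{polylog}\,n)$. The learner uses only random examples, works under every distribution, and tolerates arbitrary labels. It is a retrieval-based model: it stores the sample and performs *local empirical risk minimization* on the examples near the test point. A second local solver gives non-trivial agnostic learning of sub-quadratic formulas whose leaves are arbitrary functions of low multiparty communication complexity, answering another question from the same work.

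## 1 Introduction

Boolean formulas are among the most basic ways to describe a classification rule. Few examples are needed to learn them, but finding a good predictor is computationally hard. For many such classes it is not even known how to beat the $2^n\,\mathrm{poly}(n)$ time needed to memorize the target. Servedio and Tan (2017) therefore proposed to measure progress by the *savings* $s$ in a running time of $2^{n-s}$. A learner is called *non-trivial* if it runs in time $2^n/n^{\omega(1)}$.

For De Morgan formulas, the standard approach approximates the whole target by one polynomial. A formula of size $S$ has approximate degree $O(\sqrt S)$ (Reichardt, 2011), which gives a learner running in time $2^{\tilde O(\sqrt S)}$. This approach stops at quadratic size, because parity has size $O(n^2)$ and approximate degree $n$. Lower bounds, satisfiability algorithms and pseudorandom generators all reach size $n^{3-o(1)}$. The gap led Kabanets et al. (2020, Sec. 1.1.4) to the following problem: *Can formulas of super-quadratic size, up to nearly $n^3$, be learned non-trivially from random examples?*

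We answer this affirmatively using the local learning framework of Bottou and Vapnik (1992), as developed for retrieval-based models by Basu, Rawat and Zaheer (2022). Given a test point, such a model retrieves nearby training examples, fits a simple predictor to them, and applies it to the test point. Basu et al. study the statistical benefit of this procedure. We use a computational benefit (Sec. 2.3). The sample must serve every neighborhood, but a prediction requires solving only *one* local problem. We can therefore afford a local solver that would take far more than $2^n$ steps to run on all neighborhoods.

It remains to find simple local models. Restricting a formula to subcubes of dimension about $j$ shrinks it to size about $Sj^2/n^2$. Enumerating formulas of that size would give savings about $\sqrt{n^3/S}$. We square this by approximating each shrunken formula with a combination of circuits that are smaller by another factor of about $j$ (Sec. 2.2). The combination has exponentially large weight, but its weight is small compared with $2^j$. Boosting finds its terms one at a time (Sec. 3).

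Our contributions are: 1) a reduction from non-trivial learning to local fitting in exponential time; 2) distribution-free agnostic learning of size-$S$ formulas with savings $n^3/(S\,\mathrm{polylog}\,n)$ (Thm. 3.2); and 3) distribution-free agnostic learning of formulas with low-communication leaves (Cor. 4.2).

## 2 Problem setup

We first fix the learning model, then describe the local structure of formulas and the predictor that uses it. Logarithms are to base 2. All proofs are in the appendices.

### 2.1 Learning with non-trivial savings

The learner receives independent examples from an unknown distribution $\mathsf D$ on $\{0,1\}^n\times\{\pm1\}$. Write $\mathrm{err}(h)=\Pr_{\mathsf D}[h(X)\ne Y]$. Given $\varepsilon,\delta\in(0,1/2]$, an *agnostic* learner for a class $\mathcal C$ outputs a Boolean circuit $\hat h$ such that, with probability at least $1-\delta$,

$$\mathrm{err}(\hat h)\le\min_{f\in\mathcal C}\mathrm{err}(f)+\varepsilon .$$

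A *realizable* learner must do so only when the minimum is zero. Neither may make queries or assume anything about the distribution of $X$.

A learner has *savings* $s$ if it runs in time

$$2^{n-s}\cdot\mathrm{poly}\big(n,1/\varepsilon,\log(1/\delta)\big).$$

This time includes writing down $\hat h$, so the same bound covers evaluating it. Predicting the majority label at each observed point has savings $0$.

### 2.2 Local regularity of formulas

A *formula* is a binary tree of AND and OR gates with literals at the leaves. Its size is its number of leaves, and constants count as formulas of size zero. We encode outputs by $\pm1$ and write $L(f)$ for the smallest size of a formula computing $f$. *Circuits* may use all gates of fan-in two. The *weight* of a linear combination $\sum_g\alpha_g g$ is $\sum_g|\alpha_g|$.

The first lemma is a form of concentrated shrinkage, due in substance to Komargodski, Raz and Tal (2017) and Tal (2014). We prove the version we need.

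**Lemma 2.1.** *There is an absolute constant $a$ with the following property. Let $k\ge4$ and $j$ be integers with $\log k\le j\le k$, and let $K\ge1$. If $f:\{0,1\}^k\to\{\pm1\}$ satisfies $L(f)\le Kk^2$, then some decision tree partitions $\{0,1\}^k$ into at most $2^{k-j+1}$ subcubes $Q$, each satisfying*

$$L(f|_Q)\le Kj^2\log^a k .$$

The second lemma uses an idea of Tal (2017): cut a formula into pieces and approximate only the part above the pieces.

**Lemma 2.2.** *There is an absolute constant $c_\star\ge1$ with the following property. Let $k\ge4$, $\lambda\ge1$ and $j$ be integers with $c_\star\lambda\log k\le j\le k$, and let $M\ge j^2$. Every $f:\{0,1\}^k\to\{\pm1\}$ with $L(f)\le M$ is within $2^{-\lambda}$, pointwise, of a combination of weight at most $2^{1+j/8}$ of circuits that each have at most*

$$c_\star^2\lambda^2\,\frac{M\log k}{j}$$

*gates.*

### 2.3 Retrieval-based classification model

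Choose $k$ coordinates and write $x=(u,z)$, where $z$ consists of those coordinates. Given $m$ training examples $((u_i,z_i),y_i)$, the set retrieved for $x$ is the multiset

$$\mathcal R^u=\{(z_i,y_i):u_i=u\}.$$

A *local solver* is a deterministic algorithm that reads the $2^{k+1}$ multiplicities describing $\mathcal R^u$ and returns the truth table of a function $\hat h^u:\{0,1\}^k\to\{\pm1\}$. The model predicts $\hat h(u,z)=\hat h^u(z)$.

**Definition 2.3.** A solver has *capacity* $B$ if its outputs lie in a class $\mathcal F^{\rm loc}$, fixed independently of the data, with $\log|\mathcal F^{\rm loc}|\le B$. It *competes with* $f$ if, almost surely and for every $u$, the function $\hat h^u$ makes at most $(\varepsilon/4)|\mathcal R^u|$ more mistakes on $\mathcal R^u$ than $f(u,\cdot)$ does.

Both solvers in this paper run in time $2^{O(k)}\mathrm{poly}(1/\varepsilon,\log m)$, with an absolute constant in the exponent. By the standard simulation of algorithms by circuits, there is an absolute constant $C\ge1$ such that circuits implementing them can be constructed in time $2^{Ck}\mathrm{poly}(1/\varepsilon,\log m)$. We fix this $C$.

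**Proposition 2.4.** *Let $k\le n/(2C)$. Suppose that such a solver has capacity $B$ and competes with $f$. Take*

$$m=\big\lceil 8\varepsilon^{-2}\big(2^{n-k}B+2+\ln(1/\delta)\big)\big\rceil .$$

*Then $\mathrm{err}(\hat h)\le\mathrm{err}(f)+\varepsilon$ with probability at least $1-\delta$. A circuit for $\hat h$ can be constructed in time $(m+2^{n/2})\,\mathrm{poly}(n,1/\varepsilon,\log m)$.*

In particular, capacity $2^{k-s}\mathrm{poly}(k/\varepsilon)$ with $s\le n/2$ gives savings $s$. A saving in local description length becomes a saving in total running time.

## 3 Local empirical risk minimization

We fit local models with the potential-based agnostic boosting method of Kalai and Kanade (2009).

Let $\mathcal G$ be a dictionary of $\pm1$-valued functions on $\{0,1\}^k$ that is closed under negation. Let $\mu$ be a nonnegative measure of mass at most one on $\{0,1\}^k\times\{\pm1\}$, and put $\mathrm{err}_\mu(h)=\mu\{h(z)\ne y\}$. For a current score function $H$, define the example weights and the *edge* of a function $g$ by

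$$w(z,y)=\min\{1,\max\{0,1-yH(z)\}\},\qquad e(g)=\int w(z,y)\,y\,g(z)\,d\mu .$$

Set $\mathrm{sign}(0)=1$, and let $\theta$ be a negative integer power of two.

**The procedure Fit.** Start with $H=0$. In each round, a search routine proposes some $g\in\mathcal G$. If $g$ or $-\mathrm{sign}(H)$ has edge at least $\theta$, add $\theta$ times that function to $H$, preferring $g$ if both do. Otherwise return $\mathrm{sign}(H)$.

**Lemma 3.1.** *Fit makes at most $\theta^{-2}$ updates. Its output $h$ lies in a class $\mathcal H_\theta$, independent of $\mu$, with $\log|\mathcal H_\theta|\le\theta^{-2}\log(|\mathcal G|+2)$. Let $\gamma=\max_{g\in\mathcal G}e(g)$ at termination, and let $G$ be any combination of members of $\mathcal G$ of weight at most $W$.*

*(i) If $f$ is $\pm1$-valued and $\|f-G\|_\infty\le\eta$, then $\mathrm{err}_\mu(h)\le\mathrm{err}_\mu(f)+(\eta+W\gamma+\theta)/2$.*

*(ii) If $yG(z)\ge1/2$ on the support of $\mu$, then $\mathrm{err}_\mu(h)\le2W\gamma$.*

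**The local solver for formulas.** Let $\mathcal G$ consist of the functions computed by circuits with $\lfloor k/(10\log k)\rfloor$ gates. Smaller circuits are included by padding. Each gate can be chosen in at most $16(2k)^2\le k^{10}$ ways, so $|\mathcal G|\le2^k$. Given parameters $j$ and $\theta$, the solver has two steps.

1. For each of the $3^k$ subcubes $Q$, run Fit on the empirical distribution of the retrieved examples in $Q$, using the zero measure if there are none. Each proposal maximizes the edge by exhaustive search over $\mathcal G$. Call the output $h_Q$.
2. Among decision trees with at most $2^{k-j+1}$ leaves that predict with $h_Q$ at each leaf $Q$, return one with the fewest mistakes on the retrieved set.

### 3.1 Excess risk and running time of local ERM

Combining this solver with the structure from Sec. 2.2 gives the main result.

**Theorem 3.2.** *There is an absolute constant $A$ such that the following holds for $n\ge2$ and $n^2\le S\le n^3$. De Morgan formulas of size at most $S$ on $n$ variables are learnable from random examples, under every distribution, with savings*

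$$s=\frac{n^3}{S\,\lambda^2\log^A n},\qquad
\lambda=\begin{cases}1&\text{in the realizable setting},\\ \lceil\log(4/\varepsilon)\rceil&\text{in the agnostic setting}.\end{cases}$$

**Implications of the bound.** Take $\varepsilon$ and $\delta$ inverse-polynomial in $n$. The agnostic learner is then non-trivial for every $S\le n^3/\log^{A+4}n$, which settles the problem of Kabanets et al. For $S=n^{3-\beta}$ with $0<\beta\le1$, its running time is $2^{\,n-n^\beta/\mathrm{polylog}\,n}$. The savings are nearly linear at quadratic size, where the polynomial method stops. They remain superlogarithmic until $S$ is within a polylogarithmic factor of $n^3$.

Going polynomially beyond $n^3$ would require a new lower bound. A non-trivial learner for size $S$ gives a randomized $2^{O(n)}$-time test that separates truth tables of size-$S$ formulas from random ones: run the learner and check its hypothesis (cf. Oliveira and Santhanam, 2017). To our knowledge, no such test is known for $S=n^{3+\Omega(1)}$.

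## 4 Formulas with extended leaves

Kabanets et al. also ask whether non-trivial learning is possible when the leaves compute arbitrary functions of low communication complexity. Such formulas need not shrink, and a single leaf may need an exponentially long description. Proposition 2.4 still applies, with a different solver.

Let $t\ge2$ divide $n$, and fix a known partition of the variables into $t$ equal blocks. A *cylinder product* is a function $\prod_{i=1}^t g_i$, where $g_i$ is $\pm1$-valued and does not depend on block $i$. Cylinder products are too numerous to enumerate, but one of large edge can be assembled from slices of the retrieved data.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $s=\lfloor cn/(t2^t)\rfloor$, and let $W\ge1$ satisfy $8W/\varepsilon\le2^s$. Suppose every $f\in\mathcal C$ is within $\varepsilon/4$, pointwise, of a combination of cylinder products of weight at most $W$. Then $\mathcal C$ is agnostically learnable from random examples, under every distribution, with savings $s$.*

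In a $t$-party number-on-forehead protocol, player $i$ sees every block except block $i$. The players broadcast bits, and the transcript determines the output.

**Corollary 4.2.** *There is an absolute constant $c'>0$ such that the conclusion of Thm. 4.1 holds for formulas with*

$$1\le S\le c'\left(\frac{n}{t\,2^t\,\kappa\log^2(n/\varepsilon)}\right)^2$$

*leaves, where each leaf is any function that has a public-coin $t$-party protocol of cost $\kappa\ge1$ and error $1/3$.*

For constant $t$, polylogarithmic $\kappa$ and inverse-polynomial $\varepsilon$ and $\delta$, this gives time $2^{(1-\Omega(1))n}$ for formulas of size $n^2/\mathrm{polylog}\,n$.

## 5 Related work and discussion

**Learning formulas.** The $2^{\tilde O(\sqrt S)}$ bound extends to agnostic learning through polynomial regression (Kalai et al., 2008). Kabanets et al. (2020) learn formulas of size $n^{2-\beta}$ with parity leaves in time $2^{O(n/\log n)}$. A recent preprint (arXiv:2612.42369) agnostically learns formulas with up to a small constant times $n^2/\log^2n$ halfspace leaves. These algorithms are faster than ours where they apply, but all require sub-quadratic size.

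**Non-trivial savings.** Learning separately on subcubes goes back to Servedio and Tan (2017), who treat constant-depth circuits and sub-quadratic formulas and branching programs. Chen et al. (2026) use restrictions to improve the savings for depth-three circuits. Carmosino et al. (2016) derive learners from natural proofs, using membership queries under the uniform distribution. The closest work to Sec. 4 is Karchmer (2024), who also combines the box-norm inequality with agnostic boosting. His learners have savings about $n/t$, use membership queries, and require the blocks to be independent. He names arbitrary distributions as a goal. Thm. 4.1 allows them and needs no queries, at the price of a factor $O(2^t)$ in the savings.

**Shrinkage.** Quadratic shrinkage is due to Håstad (1998), and its sharp form to Tal (2014). Concentrated versions were developed by Santhanam (2010), Impagliazzo et al. (2012), Chen et al. (2015) and Komargodski et al. (2017). The resulting satisfiability algorithms are given the formula, and the compression algorithms are given its whole truth table. Our learner has neither. What is new here is the use of test-time fitting to pay for exhaustive search, and the combination of Lemmas 2.1 and 2.2 that yields savings nearly $n^3/S$.

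**Conclusion and future directions.** Local ERM extends non-trivial learning of De Morgan formulas from quadratic to near-cubic size, under arbitrary distributions and labels. The hypothesis is a large circuit that contains the sample, and we do not claim that the savings are optimal. We leave open whether formulas of size $n^{2.01}$ can be learned in time $2^{(1-\Omega(1))n}$ in this model.

## Appendix A. Preliminaries

Besides the inequalities of Hoeffding and McDiarmid, we use the following published results.

**Fact A.1** (Tal, 2014). *Let $\rho$ independently leave each variable free with probability $p$, and otherwise give it a uniform value. There is an absolute constant $c_0\ge1$ such that every Boolean function $f$ satisfies*

$$\mathbb E\,L(f|_\rho)\le c_0\big(p^2L(f)+p\sqrt{L(f)}\big).$$

**Fact A.2** (Reichardt, 2011, with Beals et al., 2001, and standard error reduction). *There is an absolute integer $c_2\ge1$ such that, for every integer $\lambda\ge1$, every formula with $q$ leaves is approximated pointwise within $2^{-\lambda}$ by a real multilinear polynomial of degree at most $c_2\lambda\sqrt q$.*

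Write this polynomial in $q$ variables taking values $\pm1$, and let $\Delta$ bound its degree. It is bounded by $2$ and has at most $(q+1)^\Delta$ monomials. By Parseval's identity and Cauchy–Schwarz, its weight is at most

$$2(q+1)^{\Delta/2}.\tag{1}$$

**Fact A.3** (box-norm inequality; Babai et al., 1992; Raz, 2000). *Let $z^0,z^1$ be independent and uniform. For $\omega\in\{0,1\}^t$, let $z^\omega$ take its $i$-th block from $z^{\omega_i}$. For every real function $V$ and every cylinder product $g$,*

$$\big|\mathbb E_z[V(z)g(z)]\big|^{2^t}\le\mathbb E_{z^0,z^1}\prod_{\omega\in\{0,1\}^t}V(z^\omega).$$

This is the result of $t$ applications of Cauchy–Schwarz, each removing one factor of $g$.

We also need a standard decomposition (Impagliazzo et al., 2012; Tal, 2014), with a bound on how often each variable occurs.

**Lemma A.4.** *Let $F$ be a formula of size at most $M$, and let $\ell\ge1$ be an integer. Then $F$ is equivalent to $T(g_1,\dots,g_q)$, where $T$ is a read-once formula, $q\le1+7M/\ell$, and each $g_i$ is a formula of size at most $2\ell$. A variable labelling $d$ leaves of $F$ occurs in at most $2d$ of the $g_i$.*

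*Proof.* Call a node *large* if it has more than $\ell$ leaves below it. If the root is not large, take $q=1$.

Otherwise, the minimal large nodes have disjoint leaf sets with sizes in $(\ell,2\ell]$. There are at most $M/\ell$ of them, and there are fewer nodes with two large children. Every other large node has one large child and one *side formula* of size at most $\ell$. These nodes form at most $2M/\ell$ maximal paths, since each path lies directly above a node of one of the first two kinds.

Cut each path into segments from the bottom up, closing a segment once its side formulas have more than $\ell$ leaves in total. Each segment has at most $2\ell$ side leaves. Allowing one unfinished segment per path, there are at most $3M/\ell$ segments.

A segment is monotone in the value $v$ entering from below. It therefore computes $g^0\vee(g^1\wedge v)$, where $g^0$ and $g^1$ result from setting $v$ to false and true. Take these formulas, together with the minimal large nodes, as the $g_i$. There are at most $7M/\ell$ of them, and each leaf of $F$ is used at most twice. ∎

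## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 2.1

Set $c_1=16(32c_0+1)$.

**One stage.** Suppose a function of $v\ge2$ variables has a formula of size at most $M=K'v^2$, with $K'\ge1$. Let $b$ be an integer with $2\le b\le v$. We claim that there is a decision tree whose leaves, apart from some covering a fraction at most

$$3\exp\big(-v/(32b^8)\big)\tag{2}$$

of the cube, are *good* in the following sense:

$$\text{the leaf has } v'\in\Big[\frac v{4b},\frac vb\Big]\text{ free variables and formula size at most }c_1K'(v')^2.\tag{3}$$

First query the $\lfloor v/2\rfloor$ most frequent variables. Each remaining variable labels at most $2M/v$ leaves. Fix an outcome of these queries, and let $F$ be the formula obtained by substitution. Lemma A.4 with $\ell=b^2\le M$ writes $F$ in terms of $q\le8M/b^2$ pieces $g_i$, each of size at most $2b^2$.

Apply a random restriction $\rho$ with $p=1/b$ to the remaining $\lceil v/2\rceil$ variables, and put

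$$Z=\sum_{i=1}^qL(g_i|_\rho).$$

Since the top formula is read-once, $L(F|_\rho)\le Z$. Fact A.1 gives $\mathbb EZ\le4c_0q\le32c_0M/b^2$.

Each variable occurs in at most $4M/v$ pieces, and each summand lies in $[0,2b^2]$. Changing one coordinate of $\rho$ thus changes $Z$ by at most $8Mb^2/v$. By McDiarmid's inequality,

$$\Pr\big[Z>(32c_0+1)M/b^2\big]\le\exp\left(-\frac{2(M/b^2)^2}{v\,(8Mb^2/v)^2}\right)=\exp\left(-\frac v{32b^8}\right).$$

The number $v'$ of free variables has mean between $v/(2b)$ and $3v/(4b)$. By Hoeffding's inequality, it lies outside $[v/(4b),v/b]$ with probability at most $2\exp(-v/(8b^2))$. If neither failure occurs, then (3) holds, because $M/b^2\le16K'(v')^2$.

By averaging, some choice of the free set has failure probability at most (2) over the values of the other variables. Query those other variables. Doing so for each outcome of the first queries proves the claim.

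**Iteration.** Set $J=128j$ and start at the root with $K'=K$. At the root and at every good leaf, apply one more stage if the number of free variables satisfies $v\ge256J$. Use

$$b=\lfloor(v/J)^{1/8}\rfloor\ge2 .$$

The fraction (2) is then at most $3e^{-4j}$. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, each new good leaf satisfies

$$v'\ge\frac J4\Big(\frac vJ\Big)^{7/8}\ge j,\qquad \frac{v'}J\le\Big(\frac vJ\Big)^{15/16}.$$

If a path has $\tau\ge1$ stages, then $(15/16)^{\tau-1}\log k\ge8$, and so $\tau\le11\log\log k$. Also $\tau\le k\le2^j$. The leaves at which some stage fails therefore cover a fraction at most $3\cdot2^je^{-4j}\le2^{-j}$ of the cube. Query all variables at those leaves. This produces at most $2^{k-j}$ single points, on each of which $f$ has size zero.

Every other final leaf has $j\le v<2^{15}j$ free variables, so there are at most $2^{k-j}$ such leaves. On each, the formula size is at most

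$$c_1^{11\log\log k}\,K\,2^{30}j^2\le Kj^2\log^ak,\qquad a=30+11\log c_1,$$

where we used $\log k\ge2$. ∎

### B.2 Proof of Lemma 2.2

Set $c_\star=24c_2$ and $r=\lfloor j/(c_\star\lambda\log k)\rfloor$. The assumptions give

$$r\ge1,\qquad r\ge\frac j{2c_\star\lambda\log k},\qquad 3r\le k,\qquad r^2\le M.$$

Apply Lemma A.4 with $\ell=\lceil M/r^2\rceil\le2M/r^2$. This gives $f=T(g_1,\dots,g_q)$ with $q+1\le9r^2$.

By Fact A.2, $T$ is within $2^{-\lambda}$ of a polynomial of degree at most $\Delta=3c_2\lambda r\le j/(8\log k)$. Substitute the $\pm1$-valued functions $g_i$ into this polynomial. By (1), the weight is at most

$$2(3r)^\Delta\le2k^\Delta\le2^{1+j/8}.$$

Each monomial becomes a product of at most $\Delta$ formulas of size at most $2\ell$. Each formula needs at most $2\ell-1$ gates, and each multiplication needs one. The number of gates is therefore at most

$$2\ell\Delta\le\frac{12c_2\lambda M}r\le c_\star^2\lambda^2\frac{M\log k}j.\qquad∎$$

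### B.3 Proof of Proposition 2.4

**Risk.** The predictor $\hat h$ belongs to the class $\mathcal P$ obtained by choosing one member of $\mathcal F^{\rm loc}$ for each $u$. This class is independent of the data, and $\log|\mathcal P|\le2^{n-k}B$.

By Hoeffding's inequality and a union bound, empirical and true errors differ by at most $\varepsilon/4$ on all of $\mathcal P\cup\{f\}$, except with probability at most $4|\mathcal P|e^{-m\varepsilon^2/8}\le\delta$. The retrieved sets partition the sample, so the empirical error of $\hat h$ exceeds that of $f$ by at most $\varepsilon/4$. Hence $\mathrm{err}(\hat h)\le\mathrm{err}(f)+3\varepsilon/4$.

**Construction.** Sort the sample and count repetitions. For each distinct example $(u',z',y')$, build an $O(n)$-gate test for $u=u'$.

For each pair $(z',y')$ and each bit position, take the OR of the tests for those $u'$ such that the multiplicity of $(u',z',y')$ has a one in that position. On input $(u,z)$, these ORs output the multiplicities of $\mathcal R^u$ in binary. This part has $O(m(n+\log m)+2^k\log m)$ gates.

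Feed the multiplicities into a single copy of the solver circuit, and use $z$ to select an entry of the resulting truth table. Since $2^{Ck}\le2^{n/2}$, the construction takes the stated time. The learner writes down the solver circuit but never runs it during training. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

Define

$$\phi(v)=\begin{cases}1/2-v,&v\le0,\\(1-v)^2/2,&0\le v\le1,\\0,&v\ge1,\end{cases}\qquad\Psi(H)=\int\phi(yH(z))\,d\mu .$$

Then $\Psi\ge0$ and $\Psi(0)\le1/2$. The derivative $\phi'$ is $1$-Lipschitz, and $w=-\phi'(yH)$. For any $\pm1$-valued $g$ with $e(g)\ge\theta$, it follows that

$$\Psi(H+\theta g)\le\Psi(H)-\theta e(g)+\theta^2/2\le\Psi(H)-\theta^2/2 .$$

So there are at most $\theta^{-2}$ updates. The output is determined by a string of length $\theta^{-2}$ whose symbols are members of $\mathcal G$, the instruction "use $-\mathrm{sign}(H)$", and a blank. This proves the bound on $|\mathcal H_\theta|$.

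At termination $e(-h)<\theta$. Also $e(G)\le W\gamma$, since $\mathcal G$ is closed under negation.

If $h(z)\ne y$, then $yH(z)\le0$ and $w=1$. If $h(z)=y$, then $y(f-h)\le0$ and $w\le1$. In both cases $y(f-h)\le w\,y(f-h)$. Therefore

$$2\big(\mathrm{err}_\mu(h)-\mathrm{err}_\mu(f)\big)=\int y(f-h)\,d\mu\le e(f)+e(-h)\le\eta+W\gamma+\theta,$$

which is (i). Under the assumption of (ii), $\mathrm{err}_\mu(h)\le\int w\,d\mu\le2e(G)\le2W\gamma$. ∎

### C.2 Proof of Theorem 3.2

**Parameters.** Take $A=a+3$. We may assume that $n$ exceeds any fixed constant, since otherwise $s=O(1)$ and memorization suffices. Set

$$k=\Big\lfloor\frac n{2C}\Big\rfloor,\qquad K=\frac S{k^2}\ge1,\qquad j=\left\lfloor\frac{k}{10c_\star^2\lambda^2K\log^{a+2}k}\right\rfloor .$$

Since $k=\Theta(n)$, we have $j+1=\Omega(s\log n)$.

If $j<c_\star\lambda\log k$, then $s=O(\lambda)$. In that case $2^s\le\mathrm{poly}(1/\varepsilon)$, and memorization again meets the claimed bound. So assume $j\ge c_\star\lambda\log k$. For large $n$ we then have $s\le3j/4$ and $j\le k\le n/2$.

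Put $W=2^{1+j/8}$, and choose the power of two $\theta$ with

$$\frac\varepsilon{16W}<\theta\le\frac\varepsilon{8W}.$$

**The solver competes with the best formula.** Let $f$ minimize the true error among formulas of size at most $S$, and fix $u$. The function $f(u,\cdot)$ has size at most $Kk^2$. Lemma 2.1 gives a tree with at most $2^{k-j+1}$ leaves $Q$, on each of which the restricted function $f_Q$ has size at most $M=Kj^2\log^ak$. We view $f_Q$ as a function on $\{0,1\}^k$ that ignores the fixed variables.

By Lemma 2.2, $f_Q$ is within $2^{-\lambda}$ of a combination $G_Q$ of weight at most $W$. The circuits in it have at most

$$c_\star^2\lambda^2Kj\log^{a+1}k\le\frac k{10\log k}$$

gates, so they belong to $\mathcal G$. Exhaustive search ensures $\gamma<\theta$ when Fit stops.

In the agnostic setting $2^{-\lambda}\le\varepsilon/4$. By Lemma 3.1(i), the empirical error of $h_Q$ within $Q$ exceeds that of $f_Q$ by at most

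$$\tfrac12\big(\varepsilon/4+2W\theta\big)\le\varepsilon/4 .$$

In the realizable setting, almost surely every retrieved example in $Q$ has $y=f_Q(z)$, and hence $yG_Q(z)\ge1/2$. Lemma 3.1(ii) bounds the empirical error by $2W\theta\le\varepsilon/4$.

Weight these bounds by the number of examples in each leaf and add them. The tree from Lemma 2.1, with predictors $h_Q$, makes at most $(\varepsilon/4)|\mathcal R^u|$ more mistakes than $f(u,\cdot)$. Step 2 returns a tree that does at least as well.

**Capacity.** A tree with at most $\Lambda=2^{k-j+1}$ leaves is described by $O(\Lambda\log k)$ bits. By Lemma 3.1, each leaf predictor takes at most $(k+1)\theta^{-2}$ bits. Thus

$$B=O(\Lambda k\theta^{-2})=O\big(k\,\varepsilon^{-2}\,2^{k-3j/4}\big).$$

**Running time of the solver.** Step 1 makes $3^k$ calls to Fit. Each call has at most $\theta^{-2}+1$ rounds, and each round examines at most $2^k+1$ truth tables of length $2^k$. All values of $H$ and $w$ are integer multiples of $\theta$ of magnitude at most $1/\theta$, so exact arithmetic suffices.

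Step 2 is a dynamic program over subcubes, as in Mehta and Raghavan (2002). Let $E(Q,d)$ be the fewest mistakes within $Q$ made by a tree with at most $d$ leaves. It is the minimum of the number of mistakes of $h_Q$ in $Q$ and the quantities

$$E(Q_{z_i=0},d')+E(Q_{z_i=1},d-d'),\qquad i\text{ free in }Q,\quad1\le d'<d .$$

This takes $O(3^kk\Lambda^2)$ arithmetic operations.

Since $1/\theta\le32\cdot2^{k/8}/\varepsilon$, the solver runs in time $2^{O(k)}\mathrm{poly}(1/\varepsilon,\log m)$. The constant in the exponent depends on neither $S$ nor $n/k$, so the choice of $C$ in Sec. 2.3 is not circular. Proposition 2.4 now gives savings $3j/4\ge s$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

Take $c=1/(32C)$ and $k=t\lfloor n/(2Ct)\rfloor$. The hypothesis implies $s\ge1$, so $n\ge32Ct2^t$. It follows that $k\ge n/(4C)$ and

$$s\le\frac k{t\,2^{t+3}}.\tag{4}$$

Let $z$ consist of $k/t$ variables from each block, and let $\mathcal G$ be the set of cylinder products on these variables. It is closed under negation, and $\log|\mathcal G|\le t2^{k-k/t}$. Restrictions of cylinder products are cylinder products. Hence, for $f\in\mathcal C$, every $f(u,\cdot)$ is within $\varepsilon/4$ of a combination of members of $\mathcal G$ of weight at most $W$.

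**The solver.** Call $z$ *heavy* if it carries more than a $2^{s-k}$ fraction of the retrieved examples. There are fewer than $2^{k-s}$ heavy points. Predict the majority label at each of them.

Let $\mu$ be the empirical distribution of the retrieved set with the heavy points removed, without renormalizing. For an empty retrieved set, let $\mu=0$. At all points that are not heavy, use the output of Fit on $\mu$, with $\theta=2^{-s2^{t+1}}$ and the following search routine.

Define

$$V(z)=2^{k-s}\sum_y\mu(z,y)\,w(z,y)\,y .$$

Because the heavy points were removed, $|V|\le1$. Moreover $e(g)=2^s\,\mathbb E_z[V(z)g(z)]$.

Enumerate all values of $z^1$ and keep one that maximizes $\mathbb E_{z^0}\prod_\omega V(z^\omega)$. Assign each $\omega\ne0$ to the first index $i$ with $\omega_i=1$. The factor $V(z^\omega)$ does not depend on block $i$ of $z^0$. Grouping factors in this way writes the maximized quantity as

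$$\mathbb E_z\Big[V(z)\prod_{i=1}^tb_i(z)\Big],$$

where $|b_i|\le1$ and $b_i$ does not depend on block $i$.

This expression is linear in the table of each $b_i$. For $i=1,\dots,t$ in turn, replace every entry of that table by the sign of its coefficient. The expression does not decrease, and the result is a cylinder product $g'$, which the routine proposes. By Fact A.3,

$$\mathbb E[Vg']\ge\Big(\max_{g\in\mathcal G}\mathbb E[Vg]\Big)^{2^t}.$$

**Error.** At termination,

$$\theta>e(g')\ge\mathbb E[Vg']\ge(2^{-s}\gamma)^{2^t},$$

so $\gamma<2^{-s}$. By Lemma 3.1(i), the excess error under $\mu$ is at most $(\varepsilon/4+2W2^{-s})/2\le\varepsilon/4$. On the heavy points, the majority labels make no more mistakes than any function. The solver therefore competes with every $f\in\mathcal C$.

**Capacity and time.** By (4), $\theta^{-2}\le2^{k/(2t)}$. Counting the labelled heavy points and the output of Fit gives

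$$B\le(k+2)2^{k-s}+(t+1)2^{k-k/(2t)}=O(k\,2^{k-s}).$$

Inequality (4) also gives $2^t\le k$. Each round thus uses $4^k\,\mathrm{poly}(k)$ operations on rationals with $\mathrm{poly}(k,\log m)$ bits, and there are at most $2^k$ rounds. Proposition 2.4 completes the proof. ∎

### D.2 Proof of Corollary 4.2

Consider a deterministic protocol of cost $d$. The inputs that produce a given transcript have an indicator of the form $\prod_{i=1}^t(1+g_i)/2$, where $g_i$ is $\pm1$-valued and records whether player $i$'s messages agree with that transcript. The function $g_i$ does not depend on block $i$, so the indicator is an average of cylinder products. There are at most $2^d$ transcripts. The protocol's output is therefore a combination of cylinder products of weight at most $2^d$.

Amplify each leaf protocol to error $\varepsilon/(16S)$, at cost $d=O(\kappa\log(S/\varepsilon))$. By Fact A.2, the formula above the leaves is within $\varepsilon/8$ of a polynomial of degree $\Delta=O(\sqrt S\log(1/\varepsilon))$.

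Fix the public coins and substitute the protocol outputs into this polynomial. Cylinder products are closed under multiplication. By (1), the result has weight at most

$$W=2(S+1)^{\Delta/2}\,2^{d\Delta}.$$

Averaging over the coins preserves this bound. At each input, all leaf protocols are correct except with probability at most $\varepsilon/16$. The average is thus within $\varepsilon/8+2\cdot\varepsilon/16=\varepsilon/4$ of the target.

Finally, $\log(8W/\varepsilon)=O(\sqrt S\,\kappa\log^2(n/\varepsilon))$. For sufficiently small $c'$, this is at most $\lfloor cn/(t2^t)\rfloor$, and Thm. 4.1 applies. ∎
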